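# Conditional-Value-at-Risk Error Bounds for Reduced-Order Models via a Threshold Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the error bound of Heinkenschloss, Kramer, Takhtaganov, and Willcox for the Conditional-Value-at-Risk (CVaR) of a reduced-order model (ROM). The full-order and reduced-order outputs are assumed to be integrable, with a given measurable pointwise bound on their difference. We show that their CVaR values differ by at most the supremum of this bound over the $\epsilon$-risk region. The proof evaluates the minimization formula that defines CVaR at one shifted threshold. It uses no duality and no separate treatment of atoms. The resulting constant is one, which is optimal and which the original theorem states only under a continuity assumption. For square-integrable outputs, we also give a one-line proof of the accompanying variance inequality for importance sampling.

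**Key words.** conditional-value-at-risk, reduced-order models, error bounds, risk region, importance sampling

**AMS subject classifications.** 60E15, 65C05, 65G99

## 1. Introduction.

The Conditional-Value-at-Risk at level $\beta\in(0,1)$, written $\mathrm{CVaR}_\beta$, averages the worst fraction $1-\beta$ of the outcomes of a quantity of interest $X$. When each evaluation of $X$ calls for a large simulation, one would like to work with the output $X_r$ of a reduced-order model (ROM) instead. Heinkenschloss, Kramer, Takhtaganov, and Willcox [3, Theorem 3.3] showed that the ROM then has to be accurate only on the $\epsilon$-risk region, a set of parameters determined by $X_r$ and its error bound. Let $\epsilon_r^G$ be the supremum of the error bound on that set. Their theorem states that

$$
\big|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X_r]\big|
\le\Big(1+\frac{a}{1-\beta}\Big)\epsilon_r^G
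\le\Big(1+\frac{1}{1-\beta}\Big)\epsilon_r^G, \tag{1.1}
$$

where $a$ is the larger of $\Pr[X=\mathrm{VaR}_\beta[X]]$ and $\Pr[X_r=\mathrm{VaR}_\beta[X_r]]$, and $\mathrm{VaR}_\beta$ is the $\beta$-quantile. It also states that

$$
\big|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X_r]\big|\le\epsilon_r^G \tag{1.2}
$$

if both distribution functions are continuous at their $\beta$-quantiles.

This paper proves (1.2) for all integrable $X$ and $X_r$ with a measurable pointwise error bound, without the continuity assumption. Since $0\le a\le1$, this contains the whole theorem. The idea is to take the optimal threshold in the definition of $\mathrm{CVaR}_\beta$ for one model, raise it by $\epsilon_r^G$, and use it for the other model. At every parameter value, the excess of the second model over the raised threshold is at most the excess of the first model over the original one. Taking expectations finishes the proof.

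The closest earlier work is [3] itself. Its proof localizes an argument of Zou, Kouri, and Aquino [11], which bounds the CVaR error through the ROM error on the entire parameter domain. Both arguments rest on the dual representation of CVaR, and [3] also needs a description of the dual maximizers. The $\epsilon$-risk region was later used for adaptive ROM construction by Heinkenschloss, Kramer, and Takhtaganov [2], for Kriging surrogates by Lee and Kramer [6], and for risk-averse optimization by Pieraccini and Vanzan [8]. Fairbrother, Turner, and Wallace [1] give conditions under which a tail risk measure is unaffected by changes of the distribution outside a risk region. We know of no earlier proof of (1.1)–(1.2) that avoids duality, although we did not have the text of [2] for comparison. The minimization formula that we use is due to Rockafellar and Uryasev [9, 10], and testing one minimization problem with the solution of another is a standard perturbation device. The $\epsilon$-risk region and the elementary comparison (3.3) below come from [3].

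Section 2 fixes the setting and verifies the two basic facts that we need. Section 3 proves the error bound and compares the argument with the original one. Section 4 treats the variance inequality [3, Theorem 4.6], and section 5 concludes.

## 2. Problem formulation and background.

The assumptions on the models are collected in section 2.1, and the risk measures are defined in section 2.2.

### 2.1. The quantity of interest and its approximation.

Let the parameter domain $\Xi$ carry a probability measure $\Pr$ with expectation $\mathbb E$, and fix $\beta\in(0,1)$. The only hypothesis on the two models is the following.

**Assumption 2.1.** The outputs $X,X_r:\Xi\to\mathbb R$ are integrable, and $\epsilon_r:\Xi\to[0,\infty)$ is a measurable function with $|X-X_r|\le\epsilon_r$ on $\Xi$.

In particular, both $X$ and $X_r$ lie between $X_r-\epsilon_r$ and $X_r+\epsilon_r$.

### 2.2. Value-at-Risk and Conditional-Value-at-Risk.

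For a real random variable $Z$, set

$$
\mathrm{VaR}_\beta[Z]=\min\{t\in\mathbb R:\Pr[Z\le t]\ge\beta\}.
$$

This quantity is monotone in $Z$, because increasing $Z$ can only decrease $\Pr[Z\le t]$.

For integrable $Z$, we use the same definition of $\mathrm{CVaR}_\beta$ as [3], namely

$$
\mathrm{CVaR}_\beta[Z]=\min_{t\in\mathbb R}F_Z(t),\qquad
F_Z(t)=t+\frac{\mathbb E[(Z-t)_+]}{1-\beta}, \tag{2.1}
$$

where $x_+=\max\{x,0\}$. It is classical that $v=\mathrm{VaR}_\beta[Z]$ is a minimizer [9, 10]. To check this, take expectations in the identity $(Z-v)_+-(Z-t)_+=\int_v^t\mathbb I\{Z>s\}\,ds$, where $\mathbb I$ denotes an indicator. For every $t\in\mathbb R$ this gives

$$
F_Z(t)-F_Z(v)=\frac1{1-\beta}\int_v^t\big(\Pr[Z\le s]-\beta\big)\,ds\ \ge\ 0, \tag{2.2}
$$

since the integrand is negative for $s<v$ and nonnegative for $s\ge v$.

## 3. $\mathrm{CVaR}_\beta$ error of a reduced-order model.

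Section 3.1 contains the main result. Section 3.2 identifies the steps of the original proof that are no longer needed.

### 3.1. Error analysis by a threshold shift.

We first recall the region on which the error is measured.

**Definition 3.1** ([3, Definition 3.1 and (3.6)]). *The $\epsilon$-risk region and the error on it are*

$$
\mathbb G=\{\xi\in\Xi: X_r(\xi)+\epsilon_r(\xi)\ge\mathrm{VaR}_\beta[X_r-\epsilon_r]\},
\qquad
\epsilon_r^G=\sup_{\xi\in\mathbb G}\epsilon_r(\xi). \tag{3.1}
$$

The set $\mathbb G$ is denoted by $\mathbb G_\beta^\epsilon[X_r]$ in [3]. It contains the event that $X_r-\epsilon_r$ is at least its own $\beta$-quantile. Hence $\Pr[\mathbb G]\ge1-\beta$, so $\mathbb G$ is nonempty and $\epsilon_r^G\ge0$.

**Theorem 3.2.** *Under Assumption 2.1,*

$$
\big|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X_r]\big|\le\epsilon_r^G. \tag{3.2}
$$

*In particular, (1.1) and (1.2) hold.*

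*Proof.* Write $e=\epsilon_r^G$, which we may assume to be finite. Let $(Y,Z)$ be either $(X,X_r)$ or $(X_r,X)$, and put $v=\mathrm{VaR}_\beta[Z]$. On $\mathbb G$ we have $Y-e\le Z$. Outside $\mathbb G$ we have

$$
Y\le X_r+\epsilon_r<\mathrm{VaR}_\beta[X_r-\epsilon_r]\le v, \tag{3.3}
$$

where the last step uses $X_r-\epsilon_r\le Z$. In both cases

$$
(Y-v-e)_+\le(Z-v)_+, \tag{3.4}
$$

the left side being zero in the second case. By (2.1), (3.4), and (2.2), in this order,

$$
\mathrm{CVaR}_\beta[Y]\le F_Y(v+e)\le F_Z(v)+e=\mathrm{CVaR}_\beta[Z]+e .
$$

The two choices of $(Y,Z)$ give (3.2). ∎

**Remark 3.3.** The constant one cannot be lowered. If $X=X_r+c$ and $\epsilon_r\equiv c$ for some $c>0$, then both sides of (3.2) equal $c$.

**Remark 3.4.** The same number $\epsilon_r^G$ bounds the errors in $\mathrm{CVaR}_\alpha$ and $\mathrm{VaR}_\alpha$ at every level $\alpha\in[\beta,1)$. Indeed, (3.3) and (3.4) remain true for $v=\mathrm{VaR}_\alpha[Z]\ge\mathrm{VaR}_\beta[Z]$, so the last display of the proof holds at level $\alpha$. Moreover, (3.4) gives $\{Z\le v\}\subseteq\{Y\le v+e\}$, and therefore $\mathrm{VaR}_\alpha[Y]\le\mathrm{VaR}_\alpha[Z]+e$.

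### 3.2. Comparison with the duality proof.

Starting from the same definition (2.1), the proof in [3] uses four ingredients:

1. the representation $\mathrm{CVaR}_\beta[Z]=\sup\{\mathbb E[\vartheta Z]:0\le\vartheta\le(1-\beta)^{-1},\ \mathbb E[\vartheta]=1\}$, quoted from the theory of coherent risk measures;
2. the existence and form of a maximizer $\vartheta$, also quoted;
3. two auxiliary risk regions, one for $X$ and one for $X_r$, with a lemma that places both in $\mathbb G$;
4. an estimate of the probabilities of these regions, which brings in the atoms at the quantiles and leads to the two cases (1.1) and (1.2).

Ingredients 1, 2, and 4 do not occur in the proof of Theorem 3.2, and all that remains of ingredient 3 is the line (3.3). No new tool replaces them. The two facts from section 2.2 are already background material in [3], and both were verified above.

The duality proof can also be made to give the constant one, by using $\mathbb E[\vartheta]=1$ in place of ingredient 4. That variant still depends on ingredients 1–3.

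## 4. Variance reduction by importance sampling.

The second method in [3] samples the full-order model on the $\epsilon$-risk region. Its variance inequality also follows from a pointwise comparison, this time between two densities.

Suppose that $\Pr$ has a density $\rho$ with respect to a reference measure, such as Lebesgue or counting measure. Set

$$
p=\Pr[\mathbb G],\qquad
\varphi=\frac{\mathbb I_{\mathbb G}\,\rho}{p},\qquad
W=(X-\mathrm{VaR}_\beta[X])_+ .
$$

The weight $w=\rho/\varphi$ equals $p$ wherever $\varphi>0$. Subscripts on the expectation $\mathbb E$ and the variance $\mathbb V$ name the density in use. In [3], importance sampling and plain Monte Carlo sampling are compared through $\mathbb V_\varphi[Ww]$ and $\mathbb V_\rho[W]$. Under the regularity conditions in [4, sect. 2], these are the asymptotic variances of the two $\mathrm{CVaR}_\beta$ estimators, up to a common factor. The inequality between them does not need those conditions.

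**Theorem 4.1** (cf. [3, Theorem 4.6]). *Let Assumption 2.1 hold, and let $X$ be square integrable. Then $\mathbb E_\varphi[Ww]=\mathbb E_\rho[W]$ and*

$$
\mathbb V_\varphi[Ww]\le\Pr[\mathbb G]\;\mathbb V_\rho[W].
$$

*Proof.* The chain (3.3) also holds with $Y=Z=X$. Thus $W$ vanishes outside $\mathbb G$, and $\mathbb E_\varphi[Ww]=\mathbb E_\rho[W\mathbb I_{\mathbb G}]=\mathbb E_\rho[W]=:m$. A variance is at most the mean square deviation from any constant, and $p\varphi\le\rho$. Hence

$$
\mathbb V_\varphi[pW]\le p^2\,\mathbb E_\varphi[(W-m)^2]\le p\,\mathbb E_\rho[(W-m)^2]=p\,\mathbb V_\rho[W]. \qquad ∎
$$

This way of comparing variances under two measures is familiar from perturbation arguments of Holley–Stroock type [5].

**Remark 4.2.** The remaining theorem of [3], Theorem 4.5, is an instance of the standard zero-variance construction [7, Chapter 9]. By (2.2), $m=(1-\beta)(\mathrm{CVaR}_\beta[X]-\mathrm{VaR}_\beta[X])$. If $m>0$, then $\varphi^*=W\rho/m$ is a density. The weighted excess $W\rho/\varphi^*$ equals $m$ wherever $\varphi^*>0$, so its variance under $\varphi^*$ is zero.

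## 5. Conclusions.

For integrable outputs with a measurable pointwise error bound, the localized $\mathrm{CVaR}_\beta$ estimate of [3] follows from the definition of $\mathrm{CVaR}_\beta$ and the pointwise inequality (3.4). The argument gives the optimal constant one whether or not the distributions have atoms. At $\beta=0.95$, for example, it replaces the distribution-free constant $21$ in (1.1) by $1$. Since $\Pr$ is arbitrary, Theorem 3.2 also applies to the empirical measure of a sample, provided that both $\mathrm{CVaR}_\beta$ values and the region (3.1) are computed from that same sample.
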